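# Proj-DPFL: The Minimax Rate of Federated Fine-Tuning under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially Private Federated Learning (DPFL) with the Laplace mechanism adds noise to every tuned parameter. For smooth non-convex losses with $\ell_1$-bounded gradients, Jin et al. stated a convergence bound that grows polynomially with the number $q$ of tuned parameters, and used it to choose between head-tuning and full-tuning. We determine the minimax rate in their setting, up to logarithmic factors, for any fixed number $N\ge2$ of clients with equal sizes and budgets. With $d$ records, budget $\epsilon$ and a mild lower bound on $q$, the optimal squared gradient norm is
$$\widetilde\Theta\Big(\min\Big\{\big(\sqrt q/(d\epsilon)\big)^{2/3},\ (d\epsilon)^{-1/2}\Big\}\Big).$$
One projection per round at the server attains this rate, so the cost of tuning a very large model is only logarithmic in its size. The matching lower bound holds for every interactive protocol, whatever its messages, number of rounds or running time.

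## 1. Introduction

In DPFL, clients perturb their messages so that an untrusted server learns little about any record. Starting from a pre-trained model, they may tune all parameters or only the head. Jin et al. [1] analyze this choice in their Pretrain-DPFL framework. Their main theorem, for Laplace noise, gives full-tuning a squared gradient norm of order $(\sqrt q/(d\epsilon))^{2/3}$ at best, which is vacuous for large models. A similar trade-off between signal and noise motivates recent selective tuning methods [2].

The fastest known non-convex rates use approximate privacy and depend polynomially on $q$, both with a trusted curator [3, 4] and without one [5]. The closest work is by Ghazi et al. [6]. For sparse or $\ell_1$-bounded gradients, they obtain squared gradient norm $\widetilde O((d\epsilon)^{-1/2})$ with a curator and approximate privacy, and leave its optimality open. Their optimization results under pure privacy require convexity. The only lower bounds we know for this class come from mean estimation [3, 6] and have order $\min\{q/(d\epsilon)^2,1/(d\epsilon)\}$, up to logarithms.

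We close this gap in the model of [1]. The upper bound is a short application of the projection mechanism [6, 7]. The lower bound is the main work. In the usual chain construction [8], the gradient can grow polynomially with the length of the chain, which an $\ell_1$ bound does not permit. Our loss instead stores logarithmically many checkpoints of a hidden path, at geometrically increasing scales.

Several ingredients have precedents. The checkpoint schedule resembles Bennett's pebbling [9]. Marked paths and variables that imitate a player's input appear in communication bounds for potential games [10]. Our privacy argument draws on two-party privacy [11], pointer chasing [12, 13] and the corruption bound for set disjointness [14].

We make three contributions. *First*, Proj-DPFL replaces the polynomial dependence on $q$ by a logarithmic one, with the noise calibration of [1] (Theorem 1). *Second*, no protocol improves on it by more than logarithmic factors when $N$ is fixed (Theorem 2). *Third*, we show that the head-tuning case of the bound in [1] fails for the full gradient, and we find the head size beyond which freezing the backbone gains nothing in the worst case.

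## 2. Preliminaries

Client $i\in\{1,\dots,N\}$ holds $d_i$ records, and $d=\sum_id_i$. Its loss $F_i$ is the average of $f(\cdot;z)$ over its records, and $F=\sum_i(d_i/d)F_i$. Unmarked norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Differential Privacy

**Definition 1 (Private protocol).** A protocol is a finite sequence of messages. Each client message is drawn from a distribution determined by that client's data and the earlier messages. The distribution of each server message, including the output $\hat\theta$, depends only on earlier messages. The protocol is *private* if replacing one record of client $i$ changes the probability of any set of transcripts by a factor of at most $e^{\epsilon_i}$.

As in [1], there is no trusted aggregator and clients share no secret keys.

### 2.2 DPFL with Different Fine-tuning Strategies

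**Definition 2 (Strategies [1]).** The model $\theta\in\mathbb R^q$, $q=p+n$, has $p$ backbone and $n$ head parameters, and starts at a public point $\theta_0$. Head-tuning (HT) updates the head only. Full-tuning (FT) updates everything. Unified-tuning uses HT in the first $T_1$ of $T$ rounds and FT afterwards.

We write $\sigma=\frac1d\big(\sum_i\epsilon_i^{-2}\big)^{1/2}$ for the aggregate noise level.

## 3. Proj-DPFL Framework

### 3.1 Proj-DPFL

Let $\xi$ be the $\ell_1$ gradient bound, called $\xi_1$ in [1].

> **Algorithm 1 (Proj-DPFL).** For $t=0,\dots,T-1$:
> 1. Client $i$ sends $\nabla F_i(\theta_t)$ plus independent Laplace noise of scale $2T\xi/(d_i\epsilon_i)$ in each coordinate.
> 2. The server averages the messages with weights $d_i/d$. Let $\hat g_t$ be the Euclidean projection of this average onto $\{g:\|g\|_1\le\xi\}$.
> 3. The server sets $\theta_{t+1}=\theta_t-\hat g_t/L$.
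>
> Output $\hat\theta$ uniformly from $\theta_0,\dots,\theta_{T-1}$.

### 3.2 Theoretical Analysis

**Assumption 1.** $\|\nabla f(\theta;z)\|_1\le\xi$ for all $\theta,z$.

**Assumption 2.** Each $F_i$ is $L$-smooth, and $F(\theta_0)-\inf F\le\Delta$.

These are assumptions of [1]. We do not need its variance and non-IID parameters.

**Lemma 1 (Projected noise; cf. [6, 7]).**
$$\mathbb E\|\hat g_t-\nabla F(\theta_t)\|^2\le8\xi^2\min\{qT^2\sigma^2,\ T\sigma\log 3q\}.$$

*Proof.* Let $g=\nabla F(\theta_t)$ and let $w$ be the averaged noise. Since $g$ lies in the $\ell_1$ ball,
$$\|\hat g_t-g\|^2\le\langle w,\hat g_t-g\rangle\le\min\{\|w\|^2,\ 2\xi\|w\|_\infty\}.$$
Each $w_j$ is a sum of independent Laplace variables whose scales satisfy $\sum_ib_i^2=b^2$, with $b=2T\xi\sigma$. Hence $\mathbb E\|w\|^2=2qb^2$. Also $\mathbb Ee^{\pm w_j/(2b)}=\prod_i(1-b_i^2/(4b^2))^{-1}\le4/3$, so Jensen's inequality gives $\mathbb E\|w\|_\infty\le2b\log3q$. ∎

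**Theorem 1 (Convergence).** Under Assumptions 1 and 2, Algorithm 1 is private and
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{2L\Delta}T+8\xi^2\min\{qT^2\sigma^2,\ T\sigma\log3q\}.\tag{1}$$
For a suitable $T$,
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le12\min\Big\{L\Delta,\ \xi^2,\ (L\Delta\xi\sigma\sqrt q)^{2/3},\ \xi\sqrt{L\Delta\sigma\log3q}\Big\}.\tag{2}$$

*Proof.* Each message has $\ell_1$-sensitivity at most $2\xi/d_i$, so privacy follows by composition. Smoothness gives
$$F(\theta_{t+1})\le F(\theta_t)-\tfrac1{2L}\|\nabla F(\theta_t)\|^2+\tfrac1{2L}\|\hat g_t-\nabla F(\theta_t)\|^2.$$
Summing and applying Lemma 1 proves (1). Next put
$$T'=\max\Big\{\Big(\frac{L\Delta}{\xi^2q\sigma^2}\Big)^{1/3},\Big(\frac{L\Delta}{\xi^2\sigma\log3q}\Big)^{1/2}\Big\}.$$
If $T'\ge1$, then $T=\lfloor T'\rfloor$ makes (1) at most $12L\Delta/T'$. Otherwise take $T=1$, so that $\hat\theta=\theta_0$ and $\|\nabla F(\hat\theta)\|^2\le2L\Delta$. The bound $\xi^2$ always holds. ∎

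For the converse, define
$$\mathcal R=\mathcal R(q)=\min\Big\{L\Delta,\ \xi^2,\ \Big(\frac{L\Delta\xi\sqrt q}{d\epsilon}\Big)^{2/3},\ \xi\sqrt{\frac{L\Delta}{d\epsilon}}\Big\},\qquad\lambda=\log\frac{eL\Delta}{\mathcal R}.$$

**Theorem 2 (Optimality among all protocols).** Let $N\ge2$ clients each hold $m=d/N$ records and have budget $\epsilon>0$. Let $L,\Delta,\xi>0$ and $q\ge\max\{N\epsilon,C\lambda^2\}$. There is a loss satisfying Assumptions 1 and 2 such that every private protocol has, on some dataset,
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\,\mathcal R/\lambda^{14}.$$

Section 4 gives the proof. Here $\sigma=\sqrt N/(d\epsilon)$, so (2) is at most $12N^{1/3}\sqrt{\log3q}\,\mathcal R$. Thus $\mathcal R$ is the minimax rate for fixed $N$, up to logarithms. The theorems have four consequences.

**(1) Comparison with [1].** For FT, with step size $\beta/\sqrt T$ and initial gap $\Delta$, the bound of [1] is at least
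$$\frac{4\Delta}{\beta\sqrt T}+64\beta^2TL^2\xi^2q\sigma^2\ge19(L\Delta\xi\sigma\sqrt q)^{2/3}$$
by the AM–GM inequality. So (2) is never larger. For fixed $N$ it is polynomially smaller once $q$ polynomially exceeds
$$q_\star=\xi\sqrt{d\epsilon/(L\Delta)}.$$

**(2) HT has no guarantee for the full gradient.** Give every record the same Huber loss in one backbone coordinate, with slope $\xi$ at $\theta_0$. Every HT iterate then has $\|\nabla F\|^2=\xi^2$. Yet the bound stated in [1] for $T_1=T$ and fixed $\beta$ is $O(T^{-1/2}+T\sigma^2)$, which tends to zero as $d=T\to\infty$. That case of the bound therefore cannot hold for the full gradient.

**(3) When freezing helps.** Suppose HT is judged only by the head gradient. Applying both theorems to the head shows that its optimal rate is $\mathcal R(n)$, provided $n$ meets the dimension condition. If $n\ge q_\star$, then $\mathcal R(n)=\mathcal R(p+n)$. In this range, up to logarithms, FT achieves for the whole gradient the best guarantee that any protocol can achieve for the head alone.

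**(4) Variance reduction cannot help in high dimension.** When $q\ge\xi^2/\mathcal R$, each client's records are identical in our instance. The lower bound then holds even with the per-record smoothness that variance reduction exploits [3].

## 4. Hard Instances

We define a search problem that two private parties cannot solve, encode it as a smooth loss, and rescale.

### 4.1 Instance Setup

Fix integers $h\ge2$ and $k\ge C_0h$. Put $J=2^{h+1}-2$ and $Q=\lfloor e^{k/16}\rfloor$. For a large absolute constant $C_0$, we have $J\le Q^{1/4}$ and $\log Q\ge k/32$, and $Q$ exceeds any required constant.

The Gilbert–Varshamov bound gives $e^{k/8}$ points of $\{\pm k^{-1/2}\}^k$ at pairwise Hamming distance at least $k/4$. So there is a set $\mathcal C$ of $Q^2$ unit vectors at pairwise Euclidean distance at least $1$. Fix disjoint *layers* $V_1,\dots,V_J\subset\mathcal C$ of size $Q$, and a vertex $v_1\in V_1$.

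An input consists of bijections $\pi_t:V_t\to V_{t+1}$ for $t<J$, and labels $a(v),b(v)\in\mathcal C$ for every vertex. Alice holds $A=(a,(\pi_t)_{t\text{ even}})$, and Bob holds $B=(b,(\pi_t)_{t\text{ odd}})$. The *path* is given by $v_{t+1}=\pi_t(v_t)$. The input is *clean* if $a(v)=b(v)$ holds exactly at the path vertices.

### 4.2 Finding the End of the Path

**Lemma 2.** Suppose the transcript laws of a two-party protocol on any two inputs are within a factor $e^E$, where $E\le(J/12)\log Q$. Let $\hat v$ be any function of the transcript. Then $\Pr[\hat v\ne v_J]\ge1/2$ on some clean input.

*Proof.* Let $\nu$ be the transcript law on one fixed input. Multiplying the conditional densities of the messages shows that the transcript $\tau$ has $\nu$-density $\alpha_\tau(A)\beta_\tau(B)$. Outside a null set, this product is positive and at most $e^E$, and each factor varies by a ratio of at most $e^E$.

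Define an input law $\mathbb P$ by drawing all bijections and labels independently and uniformly, and then resetting $b(v_t)=a(v_t)$ for all $t$. The input is clean with probability at least $1-J/Q$.

Equivalently, we can draw $v_2,\dots,v_J$ uniformly first, and then each $\pi_t$ uniformly subject to $\pi_t(v_t)=v_{t+1}$. For even $t<J$, let $\mathbb P_t$ be this second experiment with the constraint on $\pi_t$ dropped.

*Step 1: a disconnected path cannot be found.* We claim
$$\mathbb P_t[\hat v=v_J]\le\zeta:=1/Q+\sqrt{2E/Q}.\tag{3}$$
Condition on all bijections and on the labels in layers $1,\dots,t$. The later layers split into $Q$ disjoint trails. Their labels are independent and uniform, except that Bob copies Alice's labels on one uniformly chosen trail.

Consider the null experiment in which no trail is copied. Given $\tau$, let $f_j$ and $g_j$ be the posterior densities of Alice's and Bob's label strings on trail $j$, relative to the uniform law. By the product form, copying trail $j$ multiplies the density of $\tau$ by
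$$\mathbb E_{\rm unif}[f_jg_j]\ge1-\mathbb E_{\rm unif}(1-f_j)_+-\mathbb E_{\rm unif}(1-g_j)_+.$$
The subtracted terms are total variation distances from the uniform law. Each party's full posterior has density at most $e^E$, hence relative entropy at most $E$. Relative entropy to a product law is superadditive. By Pinsker's and Jensen's inequalities, each subtracted term therefore averages at most $\sqrt{E/(2Q)}$ over $j$. Summing with weight $1/Q$ over the trails that do not end at $\hat v(\tau)$, and integrating over the null transcript, proves (3).

*Step 2: success requires every even link to be heavy.* Fix $\tau$ and $A_{-t}$, which denotes Alice's input without $\pi_t$. With $\pi_t$ uniform, call $(v,w)\in V_t\times V_{t+1}$ *heavy* if
$$\mathbb E_{\pi_t}[\alpha_\tau\mid\pi_t(v)=w]>6\,\mathbb E_{\pi_t}\alpha_\tau.$$
The variables $(v_1,\dots,v_J,A_{-t},B)$ have the same law under $\mathbb P$ and $\mathbb P_t$. Integrating out $\pi_t$ and using (3) gives
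$$\mathbb P[\hat v=v_J\text{ and }(v_t,v_{t+1})\text{ is not heavy}]\le6\zeta.\tag{4}$$

*Step 3: few links are heavy.* Keep $\tau$ and $A_{-t}$ fixed. Let $\mu Q$ be the number of heavy pairs, and put $\mathcal L_t=\{v:(v,\pi_t(v))\text{ is heavy}\}$. Any $j$ given pairs lie in a uniform bijection with probability at most $(Q-j)!/Q!\le(e/Q)^j$. Hence
$$\mathbb E\,2^{|\mathcal L_t|}=\sum_j\mathbb E\binom{|\mathcal L_t|}j\le e^{e\mu}.$$
Tilt $\pi_t$ by the density $\alpha_\tau/\mathbb E_{\pi_t}\alpha_\tau\le e^E$. Under the tilted law, $|\mathcal L_t|$ has mean at least $6\mu$. Jensen's inequality yields $2^{6\mu}\le e^{E+e\mu}$, so $\mu\le E$. For uniform $\pi_t$, Markov's inequality now gives
$$\Pr[|\mathcal L_t|>\sqrt Q]\le e^{3E}2^{-\sqrt Q}.$$

For fixed $\tau$, all the lists $\mathcal L_t$ are functions of $A$. Under the input law $\mathbb P$, each even $\pi_t$ is uniform given $A_{-t}$. Moreover, given $A$, the vertices $v_2,v_4,\dots,v_{J-2}$ are independent and uniform, because Bob's bijections produce them. There are at least $J/3$ of these vertices. Bounding the transcript density by $e^E$, we obtain
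$$\mathbb P[\text{all even links are heavy}]\le e^E\big(Je^{3E}2^{-\sqrt Q}+Q^{-J/6}\big).\tag{5}$$

The probability that $\hat v=v_J$ or that the input is not clean is at most $J/Q+6J\zeta$ plus the right side of (5). Since $6\le J\le Q^{1/4}$ and $E\le(J/12)\log Q$, this tends to zero uniformly as $Q\to\infty$. It is thus at most $1/2$, and averaging over inputs finishes the proof. ∎

### 4.3 Encoding the Path as a Loss

**Lemma 3.** There are functions $H_A,H_B:\mathbb R^{10hk}\to[0,\infty)$, determined by $A$ and $B$ respectively, such that the following hold for $H=H_A+H_B$.

- (a) For all inputs, both functions are $Ch^3$-Lipschitz with $Ch^8$-Lipschitz gradients, and $H(0)\le4h2^h$.
- (b) On clean inputs, an input-independent decoder recovers $v_J$ from any point where $\|\nabla H\|\le c/h^2$.

The Lipschitz constant is only polylogarithmic in the path length. This is what makes the lower bound tight under Assumption 1.

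*Proof. Step 1: a walk on a tree.* Number the non-root nodes of a complete binary tree of height $h$ as $1,\dots,J$ in post-order. Node $J$ is the root's right child. Assign node $t$ to the *register* $r(t)=(\text{its height},\text{left or right})$. There are $2h$ registers, and a register $r$ of height $j$ has scale $R_r=2^j$.

Given numbers $\chi_t,\ell_t\in[0,1]$, consider the following walk from the root. A test of node $t$ passes with probability $\chi_t$, independently of other tests. Put $W_j=(3j+1)2^j$. At an internal node of height $j$:

- Test the left child. If it fails, pay $W_{j-1}+3\cdot2^j$ and move there.
- Otherwise test the right child. If it fails, pay $2^{j+1}$ and move there.
- If both pass, stop.

The walk also stops on reaching a leaf. Stopping at node $t$ costs $R_{r(t)}\ell_t$, and stopping at the root is free. Let $U$ be the expected total cost. Let $P_t$ be the probability of testing $t$, and $S_t\le P_t$ the probability of stopping there.

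Since $W_j=2W_{j-1}+3\cdot2^j$, the cost from height $j$ onward lies in $[0,W_j]$. Failing a test made from height $j$ costs between $2^j$ and $W_j$ more than passing it. Each register is tested at most once. Therefore, for some $\gamma_t\in[2,8h]$,
$$\frac{\partial U}{\partial\chi_t}=-\gamma_tP_tR_{r(t)},\qquad\frac{\partial U}{\partial\ell_t}=S_tR_{r(t)},\qquad\sum_{t:r(t)=r}P_t\le1.\tag{6}$$

If $t$ is internal, then $t-1$ is its right child. If $t>1$ is a leaf, then $t-1$ is the left sibling of the lowest right child on the route from the root to $t$. In both cases,
$$R_{r(t)}\le2R_{r(t-1)},\qquad\text{and}\qquad S_t=0\ \text{ if }\chi_{t-1}=0.\tag{7}$$

*Step 2: a public potential.* Fix three functions on $[0,\infty)$ with bounded, Lipschitz derivatives.

- $\chi(s)$ equals $1$ for $s\le1/8$, equals $\cos^2(\frac\pi2(8s-1))$ on $[1/8,1/4]$, and vanishes afterwards. Thus $|\chi'|=8\pi\sqrt{\chi(1-\chi)}$.
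- $\ell$ is nondecreasing with values in $[0,1]$, is constant near $0$, and has $\ell'=1/5$ on $[1/8,4]$.
- $\kappa$ is nondecreasing, vanishes on $[0,2]$, and has $\kappa'=1$ on $[3,\infty)$.

Each is constant near $0$. Its composition with the Euclidean norm therefore has a bounded, Lipschitz gradient, with constants independent of dimension.

Each register has variables $x_r\in\mathbb R^k$ and $y_r=(y'_r,y''_r)\in\mathbb R^{2k}$. A bar denotes division by $R_r$. Substitute
$$\chi_t=\chi(\|\bar y'_{r(t)}\|)\sum_{v\in V_t}\chi(\|\bar x_{r(t)}-v\|),\qquad\ell_t=\ell(\|\bar x_{r(t)}-\bar y''_{r(t-1)}\|),$$
reading $\bar y''_{r(0)}$ as $v_1$. The summands have disjoint supports, so $\chi_t\in[0,1]$. Define the input-independent function
$$\Phi(x,y)=U+\sum_rR_r\kappa(\|\bar x_r\|).$$

To bound its derivatives, divide the arguments of $U$ into $4h$ groups: the $\chi_t$ of one register, or the $\ell_t$ of one register. Equip each group with the sup norm. By (6), the derivative of $U$ in a group of register $r$ has norm at most $8hR_r$ throughout the unit cube.

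The function $U$ is affine in each group. A mixed second derivative in unit directions $u,u'$ is thus the difference of the $u$-derivatives at two points of the cube, where the second group equals $(\mathbf 1\pm u')/2$. Its size is at most $16hR_r$.

By (7), the gradients of $\chi_t$ and $\ell_t$ in $(x,y)$ have norm and Lipschitz constant at most $C/R_{r(t)}$. Since all $R_r\ge1$, the chain rule shows that $\Phi$ and $\nabla\Phi$ are both $K$-Lipschitz, with $K=Ch^3$.

*Step 3: reading the inputs.* For $v\in V_t$, let $\pi^A(v)=\pi_t(v)$ if Alice holds $\pi_t$, and $\pi^A(v)=0$ otherwise. Define $\pi^B$ likewise. Summing over all vertices, put
$$Y^A(x)_r=R_r\sum_v\chi\big(\tfrac12\|\bar x_r-v\|\big)\big(a(v),\pi^A(v)\big),$$
$$Y^B(x)_r=R_r\sum_v\chi\big(\tfrac12\|\bar x_r-v\|\big)\big(-b(v),\pi^B(v)\big).$$
At most one summand is nonzero at any point, so both maps and their Jacobians are $C$-Lipschitz.

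Fix a clean input. Let $\Psi(x)=\Phi(x,Y^A(x)+Y^B(x))$ and $\delta_t=\|\bar x_{r(t)}-v_t\|$. If $\bar x_r$ is within $1/4$ of a vertex $v$, this substitution makes $\bar y'_r=a(v)-b(v)$, and makes $\bar y''_r$ the successor of $v$ when there is one. Hence $\chi_t=\chi(\delta_t)$ everywhere, and $\ell_t=\ell(\delta_t)$ whenever $t=1$ or $\chi_{t-1}>0$.

By (7), replacing every $\ell_t$ by $\ell(\delta_t)$ leaves $\Psi$ unchanged. Writing $e_t=(\bar x_{r(t)}-v_t)/\delta_t$, we obtain from (6)
$$\nabla_{x_r}\Psi=\kappa'(\|\bar x_r\|)\frac{\bar x_r}{\|\bar x_r\|}+\sum_{t:r(t)=r}\varphi_te_t,\qquad\varphi_t=\gamma_tP_t|\chi'(\delta_t)|+S_t\ell'(\delta_t).\tag{8}$$
Here $0\le\varphi_t\le C_1hP_t$ for an absolute constant $C_1\ge1$. Terms with a zero denominator have zero coefficient.

*Step 4: there are no early stationary points.* We claim
$$\|\nabla\Psi(x)\|\ge c/h^2\quad\text{whenever }\delta_J\ge1/4.\tag{9}$$
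If $\|\bar x_r\|\ge2$, then $\langle e_t,\bar x_r\rangle\ge0$ for every node $t$ of register $r$. So if some $\|\bar x_r\|\ge3$, the radial component of (8) is at least $1$. Otherwise all $\delta_t\le4$, and taking the inner product of (8) with $e_t$ gives
$$\|\nabla\Psi\|\ge\varphi_t-C_1h(1-P_t).\tag{10}$$

Set $\sqrt\eta=1/(4C_1h^2)$. Follow the likelier outcome of each test from the root. There are at most $2h$ tests, and two cases.

- Some test has $\chi_t\in[\eta,1-\eta]$. At the first such test, $P_t\ge1-2h\eta\ge1/2$. The formula for $|\chi'|$ gives $\varphi_t\ge\sqrt\eta$.
- No test does. The route cannot stop at the root, since $\chi_J=0$. So it stops at a node $t$ with $P_t\ge S_t\ge1-2h\eta$. That node failed its test, so $\chi_t<\eta$ and $\delta_t\in[1/8,4]$. Thus $\varphi_t\ge1/10\ge\sqrt\eta$.

In both cases the right side of (10) is at least $\sqrt\eta-2C_1h^2\eta=\sqrt\eta/2$. This proves (9).

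*Step 5: splitting the loss between the parties.* Let $G$ be the Huber function with $G(0)=0$ whose gradient at $u$ is the projection of $\Lambda u$ onto the ball of radius $2K$. On the $10hk$ variables $(x,y^A,y^B)$, define
$$H_A=\Phi(x,y^A+y^B)+G(y^A-Y^A(x)),\qquad H_B=G(y^B-Y^B(x)).$$
Both are nonnegative and $CK$-Lipschitz, with $C(K+\Lambda)$-Lipschitz gradients. Since $Y^A(0)=Y^B(0)=0$, we have $H(0)\le W_h\le4h2^h$.

Suppose $\|\nabla H\|<K$. The derivatives in $y^A$ and $y^B$ show that both Huber gradients have norm below $2K$. Hence $\|y^A-Y^A(x)\|$ and $\|y^B-Y^B(x)\|$ are at most $2K/\Lambda$. With $D_A,D_B$ the Jacobians of $Y^A,Y^B$, the Huber terms cancel in the identity
$$\nabla_xH+D_A^\top\nabla_{y^A}H+D_B^\top\nabla_{y^B}H=\nabla_x\Phi+(D_A+D_B)^\top\nabla_y\Phi.$$
The right side is evaluated at $(x,y^A+y^B)$, so it is within $CK^2/\Lambda$ of $\nabla\Psi(x)$. Thus
$$\|\nabla\Psi(x)\|\le C\|\nabla H\|+CK^2/\Lambda.$$
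Take $\Lambda$ to be a large constant times $h^8$, which gives (a). By (9), if $\|\nabla H\|\le c/h^2$ for small enough $c$, then $\delta_J<1/4$. The element of $V_J$ nearest to $\bar x_{r(J)}$ is then $v_J$, which gives (b). ∎

### 4.4 Proof of Theorem 2

*Parameters.* Put
$$T_\star=L\Delta/\mathcal R\ge1,\qquad k_0=\min\{q,\xi^2/\mathcal R\}\ge1,\qquad\phi=\sqrt{\mathcal Rk_0}/\xi\le1.$$
These satisfy
$$\phi\,d\epsilon\le k_0T_\star,\qquad N\epsilon\le k_0T_\star.\tag{11}$$
If $k_0=q$, the inequalities follow from the third term of $\mathcal R$ and from $q\ge N\epsilon$. Otherwise both follow from the fourth term, which gives $k_0T_\star=\xi^2L\Delta/\mathcal R^2\ge d\epsilon$.

Let $h$ be the least positive integer with $2^h\ge2^{14}hT_\star$. Then $2^h\le2^{15}hT_\star$ and $2\le h\le C\lambda$. Let $k=\lceil\max\{C_0h,k_0/(20h)\}\rceil$. The condition $q\ge C\lambda^2$ ensures $10hk\le q$. Also $k_0\le20hk\le Ch^2k_0$. Our loss uses $10hk$ coordinates and ignores the rest, and $\theta_0=0$.

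*The loss.* Split the clients into groups of sizes $N_A=\lceil N/2\rceil$ and $N_B=\lfloor N/2\rfloor$. Set $g=c_2\sqrt{\mathcal R}/h^5$ and $\rho=C_2gh^8/L$. Give the clients of the two groups the losses
$$F_i(\theta)=\frac N{N_A}\,g\rho\,H_A(\theta/\rho)\qquad\text{and}\qquad F_i(\theta)=\frac N{N_B}\,g\rho\,H_B(\theta/\rho),$$
respectively. Then $F(\theta)=g\rho H(\theta/\rho)$.

To realize these losses, let $m'=\lceil\phi m\rceil$ records of each client encode its group's input and have loss $(m/m')F_i$. The other records have zero loss. The map from records to losses does not depend on $(A,B)$.

Both $N/N_A$ and $N/N_B$ are at most $3$. Choose $C_2$ large and then $c_2$ small. Lemma 3(a) shows that all these datasets satisfy the assumptions:

- each $F_i$ has smoothness at most $Cgh^8/\rho\le L$;
- $F(0)-\inf F\le4g\rho h2^h\le Cg^2h^{10}T_\star/L\le\Delta$;
- each record's gradient has $\ell_1$ norm at most $Cgh^3\sqrt{hk}/\phi\le Cgh^4\xi/\sqrt{\mathcal R}\le\xi$.

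*The reduction.* Any two of these datasets differ in at most $Nm'$ records. Regard the two groups as Alice and Bob. By group privacy and (11), a private protocol satisfies the hypothesis of Lemma 2 with
$$E=Nm'\epsilon\le\phi\,d\epsilon+N\epsilon\le2k_0T_\star\le40hkT_\star\le\frac{k2^h}{384}\le\frac J{12}\log Q.$$
Apply the decoder of Lemma 3(b) to $\hat\theta/\rho$. By Lemma 2, it fails with probability at least $1/2$ on some clean input. Whenever it fails, $\|\nabla F(\hat\theta)\|>cg/h^2$. Therefore
$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge c\,\mathcal R/h^{14}\ge c\,\mathcal R/\lambda^{14}.\qquad∎$$

## 5. Conclusion and Future Work

For a fixed number of clients with equal sizes and budgets, we have determined, up to logarithms, the worst-case rate of non-convex DPFL with pure privacy and $\ell_1$-bounded gradients. The error grows with the number of tuned parameters until $q_\star$ and then saturates. Laplace noise followed by projection is optimal in both regimes.

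Our bounds differ by a factor of up to $N^{1/3}$, so the optimal dependence on many clients remains open, as does the dependence on unequal budgets. We have not optimized the logarithmic factors. The results concern worst-case losses whose true gradients obey the $\ell_1$ bound, and we leave clipping bias and experiments to future work.
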